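\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{example}{\it Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{A Short Proof of the Capacity of Constant-Dimension Subspace Channels with Random Basis Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Uch\^oa-Filho and N\'obrega on noncoherent random linear coding networks. The source sends a uniformly random ordered basis of a subspace of fixed dimension, the transfer matrix has an arbitrary distribution and is independent of the transmitted matrix, and the sink observes the span of the received packets. The theorem expresses the capacity of this memoryless channel through the rank deficiency distribution alone. We allow the basis selector to draw its vectors from a larger subspace, so that the whole packet space becomes a fictitious input. One symmetry argument then gives both the transition probabilities and the optimal output distribution, and the capacity is read from their ratio. The only inequality needed is the nonnegativity of relative entropy.
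\end{abstract}

\section{Introduction}
\label{sec1}

In random linear network coding~\cite{Ho.03}, each node forwards random linear combinations of the packets it has received. From end to end, such a {\em random linear coding network} (RLCN) multiplies the matrix of transmitted packets by a random transfer matrix, which may be singular. For the noncoherent scenario, where neither terminal knows this matrix, Koetter and Kschischang~\cite{KS.08} proposed to carry the message in the subspace spanned by the packets.

Capacity results came first for particular transfer matrix distributions. Silva {\em et al.}~\cite{Silva.10} treated the uniform distribution on nonsingular matrices, and Jafari Siavoshani {\em et al.}~\cite{Jafari.11} the uniform distribution on all matrices.

Uch\^oa-Filho and N\'obrega~\cite{UN.10} allowed any distribution on $h\times h$ matrices, and let the source send a uniformly random ordered basis of an $h$-dimensional subspace of $\F_q^T$. They showed that the resulting subspace channel has capacity
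\begin{equation}
\label{eq_C}
C=\sum_{r=0}^{h}p(r)\log\frac{\dbinom{T}{h-r}_q}{\dbinom{h}{h-r}_q},
\end{equation}
where $p(r)$ is the probability of rank deficiency $r$. They credit the same expression, for a particular network topology, to an unpublished preprint of Yang and Yang. Their proof finds the transition probabilities by counting bases and appealing to symmetry. It then splits the channel into $h+1$ components, verifies on a bipartite graph that each component is strongly symmetric, and applies two capacity theorems for symmetric channels.

The formula has since been recovered within broader studies, which also cover inputs of variable dimension. N\'obrega {\em et al.}~\cite[Theorem~5]{NSU.13} reach it after randomizing the transfer matrix so that it is uniform given its rank, computing the transition probabilities of the matrix channel, and optimizing over inputs with a given rank distribution. Yang {\em et al.}~\cite{Yang.10,Yang.14} obtain the rate of constant-dimension coding as part of an analysis of arbitrary transfer matrices. Their tools include averaging over the general linear group, concavity of mutual information, and explicit entropy calculations.

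In this paper, we prove the theorem of~\cite{UN.10}, in the setting just described, from a single lemma. We extend the basis selector so that it draws $h$ independent vectors from any subspace $S$ of dimension at least $h$. The output distribution is no harder to find for general $S$ than for $\dim S=h$. The case $\dim S=h$ is the channel law, while the case $S=\F_q^T$ supplies both the converse and an input that attains it. Thus the symmetry argument that is needed anyway to describe the channel also determines its capacity. We do not decompose the channel, count bases or matrices, evaluate entropies, or use any theorem on symmetric channels.

The two tools we use are known. Invariance of the channel under a linear change of packet coordinates is used in~\cite[Lemma~2]{Yang.14}, and uniformity on a group orbit in~\cite[Proposition~1]{Silva.10}; this is also the symmetry invoked in~\cite{UN.10}. Measuring mutual information against a reference output distribution is a standard device, associated with Tops{\o}e~\cite{Topsoe.67}. Our contribution is to join the two through the extended selector, which removes the intermediate steps of the earlier derivations.

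Section~\ref{sec2} fixes the model and the notation. Section~\ref{sec3} contains the complete proof, and Section~\ref{sec4} closes with some consequences.

\section{Preliminaries and Notation}
\label{sec2}

Boldface letters denote random objects. Throughout, $q$ is a prime power, $1\le h\le T$ are integers, and logarithms are taken to a fixed base greater than one.

\subsection{The Network as a Matrix Channel}

In one time slot, the source sends $h$ packets in $\F_q^T$, which form the rows of an $h\times T$ matrix $\mathbf{X}$. The sink receives
\[
\mathbf{Y}=\mathbf{G}\mathbf{X},
\]
where the transfer matrix $\mathbf{G}$ is a random $h\times h$ matrix over $\F_q$, independent of $\mathbf{X}$. This independence is implicit in~\cite{UN.10} and explicit in~\cite{NSU.13,Yang.14}. The distribution of $\mathbf{G}$ is arbitrary, and its {\em rank deficiency distribution} is
\[
p(r)=\Pr[\rank\mathbf{G}=h-r],\qquad r=0,\ldots,h.
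\]

\subsection{Subspace Coding}

We write $\langle X\rangle$ for the row space of a matrix $X$. The Gaussian coefficient $\binom{s}{k}_q$ is the number of $k$-dimensional subspaces of an $s$-dimensional space over $\F_q$. Its product formula will not be needed.

The source chooses an $h$-dimensional subspace $\mathbf{U}$ of $\F_q^T$. The {\em random basis selector} of~\cite{UN.10} then draws $\mathbf{X}$ uniformly among the $h\times T$ matrices with row space $\mathbf{U}$, and the sink keeps $\mathbf{V}=\langle\mathbf{G}\mathbf{X}\rangle$. We call the channel from $\mathbf{U}$ to $\mathbf{V}$ the {\em subspace channel}.

\subsection{Discrete Memoryless Channels}

As in~\cite{UN.10}, we study the discrete memoryless channel (DMC) with this one-slot law, which corresponds to drawing the transfer matrix and the basis afresh in every slot. Let $W_U(V)$ be the probability of output $V$ given input $U$, and let $P$ be the distribution of $\mathbf{V}$. The capacity is the maximum, over all distributions of $\mathbf{U}$, of
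\[
I(\mathbf{U};\mathbf{V})=\mathrm{E}\left[\log\frac{W_{\mathbf{U}}(\mathbf{V})}{P(\mathbf{V})}\right].
\]

We use one fact from information theory~\cite[Theorem~2.6.3]{Cover.06}. If $Q$ is a probability distribution on the output alphabet, then the relative entropy satisfies
\begin{equation}
\label{eq_D}
D(P\|Q)=\mathrm{E}\left[\log\frac{P(\mathbf{V})}{Q(\mathbf{V})}\right]\ge 0,
\end{equation}
with equality if and only if $P=Q$.

\section{The Capacity of the Subspace Channel from a Fictitious Input}
\label{sec3}

Let $S$ be any subspace of $\F_q^T$ with $\dim S\ge h$. Independently of $\mathbf{G}$, draw $\mathbf{X}_S$ uniformly among the $h\times T$ matrices whose rows are linearly independent vectors of $S$, and put
\[
W_S(V)=\Pr[\langle\mathbf{G}\mathbf{X}_S\rangle=V].
\]
When $\dim S=h$, this is the random basis selector, so the notation agrees with that of Section~\ref{sec2}. A larger $S$ is not a channel input, but the next example shows why it is useful.

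\begin{example}
Let $q=2$, $h=2$, and $T=3$, and suppose that the network always delivers the first packet and erases the second. For an input $U$, each of the three one-dimensional subspaces of $U$ is received with probability $1/3$. For $S=\F_2^3$, each of the seven one-dimensional subspaces of $\F_2^3$ is received with probability $1/7$. The ratio is $7/3$ for every input and every output it can produce, and the capacity will turn out to be $\log(7/3)$.
\end{example}

We first determine $W_S$ for all $S$ at once.

\begin{lemma}
\label{le_1}
For every subspace $V$ of $\F_q^T$ of dimension $k\le h$,
\[
W_S(V)=
\begin{cases}
p(h-k)\Big/\dbinom{\dim S}{k}_q, & \text{if } V\subseteq S,\\
0, & \text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{IEEEproof}
The rows of $\mathbf{X}_S$ are linearly independent vectors of $S$, so $\langle\mathbf{G}\mathbf{X}_S\rangle$ is a subspace of $S$ of dimension $\rank\mathbf{G}$. The $k$-dimensional subspaces of $S$ therefore have total probability $p(h-k)$, and it remains to show that any two of them, $V$ and $V'$, are equally likely.

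Extending a basis of each to a basis of $S$ gives a linear automorphism $\varphi$ of $S$ with $\varphi(V)=V'$. Apply $\varphi$ to every row of $\mathbf{X}_S$. This permutes the equally likely values of $\mathbf{X}_S$, so it preserves the distribution of $(\mathbf{G},\mathbf{X}_S)$. By linearity, it replaces $\langle\mathbf{G}\mathbf{X}_S\rangle$ with its image under $\varphi$. Hence $W_S(V)=W_S(V')$.
\end{IEEEproof}

We can now prove the main theorem of~\cite{UN.10}, together with its channel law.

\begin{theorem}
\label{th_1}
Let $\mathbf{G}$ be independent of the transmitted matrix, with rank deficiency distribution $p$. The subspace channel with $h$-dimensional inputs and random basis selection has transition probabilities
\begin{equation}
\label{eq_W}
W_U(V)=p(h-\dim V)\Big/\binom{h}{\dim V}_q
\end{equation}
for $V\subseteq U$, and $W_U(V)=0$ otherwise. Its capacity is the number $C$ in~(\ref{eq_C}), and the uniform input achieves it. In particular, the network topology and the network code affect the channel and its capacity only through $p$.
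\end{theorem}

\begin{IEEEproof}
Lemma~\ref{le_1} with $S=U$ gives the transition probabilities. Now take $S=\F_q^T$ and put $Q=W_S$. If $W_U(V)>0$ and $\dim V=h-r$, then $p(r)>0$, and the lemma gives
\[
\frac{W_U(V)}{Q(V)}=\binom{T}{h-r}_q\bigg/\binom{h}{h-r}_q .
\]
Under every input distribution, $\dim\mathbf{V}=\rank\mathbf{G}$ equals $h-r$ with probability $p(r)$. Therefore
\begin{align}
I(\mathbf{U};\mathbf{V})
&=\mathrm{E}\left[\log\frac{W_{\mathbf{U}}(\mathbf{V})}{Q(\mathbf{V})}\right]
-\mathrm{E}\left[\log\frac{P(\mathbf{V})}{Q(\mathbf{V})}\right]\nonumber\\
&=C-D(P\|Q)\le C.
\label{eq_gap}
\end{align}

For equality, use the input $\mathbf{U}=\langle\mathbf{X}_S\rangle$, which is uniform by Lemma~\ref{le_1} applied to the identity transfer matrix. Since $\mathbf{X}_S$ is uniform, conditioning on $\mathbf{U}=U$ makes it uniform among the ordered bases of $U$, exactly as the selector requires. The output is then $\langle\mathbf{G}\mathbf{X}_S\rangle$, so $P=Q$ and $I(\mathbf{U};\mathbf{V})=C$.
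\end{IEEEproof}

\section{Conclusion and Final Comments}
\label{sec4}

We have derived the law and the capacity of the constant-dimension subspace channel with random basis selection by evaluating one formula at two subspaces, the input and the whole packet space. The argument leads to the following comments.

\begin{enumerate}
\item The number of rows of $\mathbf{G}$ was never used. Theorem~\ref{th_1} thus holds for an $n\times h$ transfer matrix with any $n$, the deficiency still being $h-\rank\mathbf{G}$.

\item Identity~(\ref{eq_gap}) also identifies all optimal inputs. By~(\ref{eq_D}) and~(\ref{eq_W}), an input achieves capacity if and only if
\[
\Pr[\mathbf{U}\supseteq V]=\binom{h}{k}_q\bigg/\binom{T}{k}_q
\]
for every $k$ with $p(h-k)>0$ and every $k$-dimensional subspace $V$ of $\F_q^T$.

\item Since $\mathbf{U}$ and $\mathbf{V}$ are functions of $\mathbf{X}$ and $\mathbf{Y}$, respectively, we have $I(\mathbf{X};\mathbf{Y})\ge I(\mathbf{U};\mathbf{V})$. This recovers the conclusion of~\cite{UN.10} that $C$ is a lower bound on the capacity of the memoryless matrix channel. The exact capacity of that channel, where inputs of every rank are allowed, is a different problem, for which we refer to~\cite{NSU.13,Yang.14}.
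\end{enumerate}

\end{document}
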